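\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{model}[theorem]{Model}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sw}{w^*}
\newcommand{\bw}{\bar{w}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof for Robust Linear Regression\\ with General Feature Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression in which an oblivious adversary corrupts a fraction $\alpha<1$ of the responses. Norman, Weinberger and Levy proved that SGD on the Huber loss, with empirically centered features, has squared error $O(\log T/((1-\alpha)^2T))$ whenever the feature covariance is positive definite. Their proof compares two strongly convex objectives, and invokes a suffix-averaging theorem and a vector Hoeffding inequality.

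We prove the theorem from one scalar inequality for the clipping function and one recursion. For the same algorithm and assumptions, the proof \textbf{(i)} uses no convergence theorem and no concentration inequality, \textbf{(ii)} replaces the factor $72(2\log T+1)$ by $16$, and \textbf{(iii)} bounds the error of every iterate. The same inequality handles centered features with singular covariance, sub-Gaussian data, and centering by a running mean.
\end{abstract}

\section{Introduction}

Least squares can be ruined by a few corrupted responses. However, if the corruptions are \emph{oblivious}, that is, independent of the features, then consistent estimation is possible even when most responses are corrupted. \citet{nwl}, henceforth NWL, established this without Gaussianity of the features or symmetry of the corruptions.\footnote{All statement numbers and comparisons refer to the arXiv version of NWL. We have not compared against the text of the proceedings version.} Their main result (Theorem 5.7) treats bounded features with an unknown mean and covariance $\Sigma\succeq\rho I$. The algorithm estimates the mean from $T$ samples, and then takes $T$ steps of Stochastic Gradient Descent (SGD) on the Huber loss of radius $R$, with the features centered at that estimate. Its output $\bw$ approximates the true parameter $\sw$ with error
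\begin{equation}\label{eq:nwl}
\E\norm{\bw-\sw}^2\le\frac{72R^2(2\log T+1)}{((1-\alpha)\rho)^2\,T}~.
\end{equation}

The difficulty is that the centering is inexact, so $\sw$ need not minimize the objective on which SGD runs. NWL address this through a second objective that $\sw$ does minimize. We avoid both objectives, by showing directly that the expected update points toward $\sw$, up to the centering error. This gives the following (see Table~\ref{tab:compare}):
\begin{itemize}
\item For $\Sigma\succeq\rho I$, we prove \eqref{eq:nwl} with $16$ in place of $72(2\log T+1)$. The whole argument is Lemma~\ref{lem:key} together with the proof of Theorem~\ref{thm:main}, and it covers a known mean at the same time.
\item For $\Sigma\succeq0$ and centered features, the same lemma yields the prediction bound of NWL by a telescoping sum.
\end{itemize}

\subsection*{Related Work}

The Huber loss originates in \citet{huber}. Finite-sample guarantees under oblivious corruptions were obtained by, among others, \citet{pesme} for SGD on the $\ell_1$ loss with Gaussian data, and \citet{dorsi} for the minimizer of the empirical Huber loss.

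\paragraph{The Earlier Proof:} The only earlier proof of \eqref{eq:nwl} that we know is that of NWL. It shows that both objectives are strongly convex and identifies the minimizer of the auxiliary one (their Lemmas 5.6, 5.10 and A.1). It bounds the gap between the two using Lipschitz continuity and a vector Hoeffding inequality (Lemmas 5.8, 5.9 and 5.11). It then imports the suffix-averaging bound of \citet[Theorem 5]{rakhlin} and converts function values into distances. That imported bound is itself derived from a recursion for distances. Our proof runs such a recursion once, around $\sw$, and needs none of the other steps.

\paragraph{Sources of the Ideas:} The algorithm is due to NWL. So is the observation that clean samples supply curvature which corrupted samples cannot remove; inequality \eqref{eq:scalar} below is a pointwise, first-order form of it. That noise independent of the features biases only the intercept in Huber regression is also known \citep{wang}. The distance recursion and its solution by induction are classical; see \citet{chung}, \citet{nemirovski} and \citet[Lemma 1]{rakhlin}. \citet{juditsky} use it for generalized linear models, arguing through monotonicity of the expected update, which in their setting vanishes at the true parameter. Absorbing a gradient bias by Young's inequality is standard in the study of biased SGD (cf.\ \citealp{ajalloeian}), and NWL use that inequality as well. Our contribution is the short route that results from applying these tools at $\sw$ itself.

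\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||lccc||}
\hline
Setting & Error, in units of & NWL & This paper\\
\hline\hline
$\Sigma\succeq0$, zero mean & $RD/((1-\alpha)\sqrt T)$ & $1$ & $1/2$\\
$\Sigma\succeq\rho I$, known mean & $R^2/(\lambda^2T)$ & $72$ & $16$\\
$\Sigma\succeq\rho I$, unknown mean & $R^2/(\lambda^2T)$ & $72(2\log T+1)$ & $16$\\
\hline
\end{tabular}
\caption{Bounds for the same algorithms, where $\lambda=(1-\alpha)\rho$ and $\norm{\sw}\le D$. The first row is prediction error and the others are squared estimation error.}
\label{tab:compare}
\end{table}

\section{Problem Formulation}

The learner observes independent samples $(x,y)\in\R^d\times\R$ from the following model.

\begin{model}\label{mdl}
$y=\inn{\sw,x}+\epsilon+b$, where the feature vector $x$ is independent of the pair $(\epsilon,b)$, and $\PP(b\ne0)=\alpha\in[0,1)$.
\end{model}

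Here $\epsilon$ is the noise and $b$ is the corruption, whose size is unrestricted. Let $m:=\E x$, and let $\Sigma$ be the covariance matrix of $x$. The \emph{estimation} error of $w$ is $\norm{w-\sw}^2$. Its \emph{prediction} error is $F(w)-F(\sw)$, where $F(w):=\frac12\E(\inn{w-\sw,x}-\epsilon)^2$ is the risk on clean data.

\begin{assumption}[Bounded Parameter Vector]\label{as:w}
$\sw\in\cW:=\{w\in\R^d:\norm{w}\le D\}$.
\end{assumption}

\begin{assumption}[Bounded Features and Noise]\label{as:bdd}
$\norm{x}\le1$ and $|\epsilon|\le\sigma$ almost surely.
\end{assumption}

Both assumptions are in force until Section~\ref{sec:subg} relaxes the second. Note that $\tr\Sigma\le\E\norm{x}^2\le1$. NWL also assume $\E\epsilon=0$, which we will not need.

\section{The Huber Gradient}

The derivative of the Huber loss of radius $R$ is the clipping function
\[
\phi_R(s):=\min\{R,\max\{s,-R\}\}~.
\]
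It is nondecreasing, bounded by $R$ in absolute value, and equal to the identity on $[-R,R]$.

\paragraph{Choice of $R$:} We allow any $R\ge3D+\sigma$, which includes the value $6D+\sigma$ used by NWL. Clean residuals are then never clipped: if $b=0$, $w\in\cW$ and $\norm{\mu}\le1$, then
\begin{equation}\label{eq:noclip}
|\inn{w,x-\mu}-y|\le2D+(D+\sigma)\le R~.
\end{equation}

The next lemma bounds from below the expected gradient in the direction $w-\sw$.

\begin{lemma}\label{lem:key}
Fix $w\in\cW$ and $\mu\in\R^d$ with $\norm{\mu}\le1$. Let $u:=w-\sw$ and $g:=\phi_R(\inn{w,x-\mu}-y)\,(x-\mu)$. Then
\[
\E\inn{g,u}\ge(1-\alpha)\,u^\top\Sigma u-R\,\norm{u}\,\norm{\mu-m}~.
\]
\end{lemma}

\begin{proof}
Put $s:=\inn{u,x-\mu}$ and $r:=\inn{\sw,x-\mu}-y=-\inn{\sw,\mu}-\epsilon-b$. The residuals of $\sw$ and $w$ are $r$ and $r+s$, and
\begin{equation}\label{eq:scalar}
\inn{g,u}=s\,\phi_R(r+s)\ \ge\ s\,\phi_R(r)+s^2\,\mathbf 1\{b=0\}~.
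\end{equation}
Indeed, if $b\ne0$ this is monotonicity of $\phi_R$. If $b=0$, neither residual is clipped by \eqref{eq:noclip}, and equality holds. Now $s$ depends only on $x$, and $r$ only on $(\epsilon,b)$. By independence,
\[
\E\inn{g,u}\ge\E[s]\,\E[\phi_R(r)]+(1-\alpha)\,\E[s^2]~.
\]
The claim follows from $|\E s|\le\norm{u}\norm{\mu-m}$, $|\phi_R|\le R$ and $\E[s^2]\ge\operatorname{Var}(s)=u^\top\Sigma u$.
\end{proof}

\paragraph{Huber SGD.} The three algorithms of NWL are instances of Algorithm~\ref{alg}, and differ only in the center, the step sizes and the final averaging.

\begin{algorithm}[ht]
\caption{Huber SGD with center $\mu$ \citep{nwl}}
\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} $R$, $\cW$, $T$, a center $\mu$, step sizes $\eta_1,\dots,\eta_T$
\State $w_1:=0$
\For{$t=1,\dots,T$}
\State Take a fresh sample $(x_t,y_t)$ from Model~\ref{mdl}
\State $g_t:=\phi_R(\inn{w_t,x_t-\mu}-y_t)\,(x_t-\mu)$
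\State $w_{t+1}:=$ the Euclidean projection of $w_t-\eta_tg_t$ onto $\cW$
\EndFor
\end{algorithmic}
\end{algorithm}

Write $u_t:=w_t-\sw$ and $a_t:=\E\norm{u_t}^2$. Projecting onto $\cW$ does not increase the distance to $\sw$, so expanding $\norm{u_t-\eta_tg_t}^2$ gives
\begin{equation}\label{eq:step}
a_{t+1}\le a_t-2\eta_t\,\E\inn{g_t,u_t}+\eta_t^2\,\E\norm{g_t}^2~.
\end{equation}
The $t$-th sample is independent of $(w_t,\mu)$. Hence Lemma~\ref{lem:key} applies to $g_t$ conditionally on this pair.

\section{The General Covariance Matrix Case}

We first let $\Sigma$ be arbitrary and take $m=0$. The following implies Theorem 4.2 of NWL. It is not used in the proof of the main theorem.

\begin{theorem}\label{thm:psd}
Suppose $m=0$. Run Algorithm~\ref{alg} with $\mu=0$ and $\eta_t=\eta:=D/(R\sqrt T)$, and let $\hat w:=\frac1T\sum_{t=1}^Tw_t$. Then
\[
\E F(\hat w)-F(\sw)\le\frac{RD}{2(1-\alpha)\sqrt T}~.
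\]
\end{theorem}

\begin{proof}
Here $F(w_t)-F(\sw)=\frac12u_t^\top\Sigma u_t$ and $\norm{g_t}\le R$. Lemma~\ref{lem:key} and \eqref{eq:step} therefore give
\[
4\eta(1-\alpha)\,\E[F(w_t)-F(\sw)]\le a_t-a_{t+1}+\eta^2R^2~.
\]
Over $t=1,\dots,T$, the right-hand sides sum to at most $a_1+T\eta^2R^2\le2D^2$. Divide by $4\eta(1-\alpha)T$ and use the convexity of $F$.
\end{proof}

\section{The Positive Definite Covariance Matrix Case}

From now on $\Sigma\succeq\rho I$ with $\rho>0$. Set $\lambda:=(1-\alpha)\rho$ and $\eta_t:=1/(\lambda t)$. The output $\bw$ is the average of the iterates $w_t$ with $T/2<t\le T$. There are two choices of center:
\begin{itemize}
\item \emph{Known expectation} (Algorithm 2 of NWL): $\mu:=m$.
\item \emph{Unknown expectation} (Algorithm 3 of NWL): $\mu:=\frac1T\sum_{i=1}^Tz_i$, where $z_1,\dots,z_T$ are the feature vectors of $T$ additional independent samples.
\end{itemize}
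Our main theorem implies both \eqref{eq:nwl} and its counterpart for a known expectation, that is, Theorems 5.7 and 5.4 of NWL.

\begin{theorem}\label{thm:main}
For either choice of center, Algorithm~\ref{alg} satisfies
\[
\E\norm{w_t-\sw}^2\le\frac{8R^2}{((1-\alpha)\rho)^2\,t}\quad(1\le t\le T+1),
\qquad
\E\norm{\bw-\sw}^2\le\frac{16R^2}{((1-\alpha)\rho)^2\,T}~.
\]
\end{theorem}

\begin{proof}
Let $1\le t\le T$. In both cases $\norm{\mu}\le1$. Since variances of independent vectors add,
\begin{equation}\label{eq:moments}
\E\norm{\mu-m}^2\le\frac{\tr\Sigma}{T}\le\frac1t~,
\qquad
\E\norm{g_t}^2\le R^2\bigl(\tr\Sigma+\E\norm{\mu-m}^2\bigr)\le2R^2~.
\end{equation}
Lemma~\ref{lem:key}, followed by Young's inequality $pq\le\frac\lambda4p^2+\frac1\lambda q^2$, gives
\[
\E\inn{g_t,u_t}\ge\E\bigl[\lambda\norm{u_t}^2-\norm{u_t}\cdot R\norm{\mu-m}\bigr]
\ge\frac{3\lambda}{4}\,a_t-\frac{R^2}{\lambda t}~.
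\]
Substituting in \eqref{eq:step}, and writing $K:=R^2/\lambda^2$, we obtain
\begin{equation}\label{eq:rec}
a_{t+1}\le\Bigl(1-\frac{3}{2t}\Bigr)a_t+\frac{4K}{t^2}~.
\end{equation}
We show $a_t\le8K/t$ by induction. At $t=1$, \eqref{eq:rec} reads $a_2+a_1/2\le4K$, which gives the claim for both $a_1$ and $a_2$. For $t\ge2$ the coefficient of $a_t$ is positive, so
\[
a_{t+1}\le\Bigl(1-\frac{3}{2t}\Bigr)\frac{8K}{t}+\frac{4K}{t^2}=\frac{8K(t-1)}{t^2}\le\frac{8K}{t+1}~.
\]
Finally, $a_t\le16K/T$ for $T/2<t\le T$, so $\E\norm{\bw-\sw}^2\le16K/T$ by convexity of the squared norm.
\end{proof}

\section{Extensions}

The proof of Theorem~\ref{thm:main} adapts to unbounded data, and to a center that is updated during the run.

\subsection{Sub-Gaussian Features and Noise}\label{sec:subg}

For sub-Gaussian data, NWL (Theorem 6.3) take $R$ of order $\sqrt{\log T}$ and state a bound of order $R^2\log T/(\lambda^2T)$. They condition on all samples being bounded, and must then control the conditional covariance. Because \eqref{eq:scalar} is pointwise, we can skip the conditioning. Our radius has the same order in $T$, with different constants, and our bound has the feature scale $\kappa^2$ in place of their factor $\log T$.

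\begin{assumption}[Sub-Gaussian Features and Noise]\label{as:subg}
For all $\tau\ge0$, $\PP(\norm{x}>\kappa\tau)\le2e^{-\tau^2/2}$ and $\PP(|\epsilon|>\sigma\tau)\le2e^{-\tau^2/2}$.
\end{assumption}

\begin{theorem}
Replace Assumption~\ref{as:bdd} by Assumption~\ref{as:subg}, and take $R\ge(3\kappa D+\sigma)L$, where $L:=\sqrt{2\log(6T^3)}$. Then the algorithm for unknown expectation satisfies
\[
\E\norm{\bw-\sw}^2\le\frac{128\,\kappa^2R^2}{((1-\alpha)\rho)^2\,T}~.
\]
\end{theorem}

\begin{proof}
Integrating the tail bound gives $\E\norm{x}^4\le16\kappa^4$, and hence $\lambda\le\tr\Sigma\le4\kappa^2$. The derivation of \eqref{eq:rec} changes in two places. First, the two final bounds in \eqref{eq:moments} are multiplied by $4\kappa^2$, so the term $4K/t^2$ becomes $16\kappa^2K/t^2$.

Second, a clean residual may now be clipped. At step $t$, let $B$ be the event that $|\epsilon_t|>\sigma L$ or that one of $x_t,z_1,\dots,z_T$ has norm greater than $\kappa L$. Then $\PP(B)\le2(T+2)/(6T^3)\le T^{-2}$. Outside $B$, clean residuals are at most $(3\kappa D+\sigma)L\le R$ in absolute value. On $B$, monotonicity of $\phi_R$ still applies. Thus \eqref{eq:scalar} holds after subtracting $s^2\mathbf 1_B$ from its right-hand side, where $s=\inn{u_t,x_t-\mu}$.

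Since $|s|\le2D(\norm{x_t}+\norm{\mu})$, Minkowski's inequality gives $(\E s^4)^{1/4}\le8\kappa D$. By Cauchy--Schwarz, $\E[s^2\mathbf 1_B]\le64\kappa^2D^2/T$. The resulting extra term in \eqref{eq:rec} is at most
\[
\frac{2}{\lambda t}\cdot\frac{64\kappa^2D^2}{T}\le\frac{512\kappa^4D^2}{\lambda^2t^2}\le\frac{16\kappa^2K}{t^2}~,
\]
where we used $\lambda\le4\kappa^2$, $t\le T$ and $R^2\ge18(\log6)\kappa^2D^2\ge32\kappa^2D^2$. So \eqref{eq:rec} holds with $8\kappa^2K$ in place of $K$, and the same induction and averaging finish the proof.
\end{proof}

\subsection{Centering by a Running Mean}

We return to bounded data. The experiments of NWL use no additional samples, and center step $t$ at $\mu_t:=\frac1t\sum_{i<t}x_i$. This variant falls outside their Theorem 5.7, but both bounds of Theorem~\ref{thm:main} hold for it. Indeed, step $t$ of our proof uses only three facts about the center: it has norm at most $1$, it is determined before the $t$-th sample is drawn, and its mean squared error is at most $1/t$. The first two are clear for $\mu_t$, and
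\[
\E\norm{\mu_t-m}^2=\frac{(t-1)\tr\Sigma+\norm{m}^2}{t^2}\le\frac1t~.
\]

\section{Conclusion}

The guarantee of NWL rests on three facts: clipping is monotone, clean residuals are not clipped, and the residual at $\sw$ is independent of the features. Inserting them directly into the distance recursion gives a short proof, and shows that the logarithmic factor in \eqref{eq:nwl} is unnecessary. As in their theorem, the step sizes depend on $(1-\alpha)\rho$. We have not revisited the separate algorithm that they suggest for adapting to this quantity.

\end{document}
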